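# A short proof for the rectilinear Steiner tree problem with given topology and length restrictions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner trees with given topology, rectilinear Steiner trees, difference constraints, dynamic programming, steepest descent

**Abstract.** A given tree with terminals at prescribed positions is to be embedded into the rectilinear plane with minimum total length, subject to upper bounds on the lengths of the paths from a root to the terminals. Maßberg proved that a combinatorial algorithm solves this problem in polynomial time.

We give a short, self-contained proof that uses no total unimodularity, scaling, linear programming duality or network flow algorithm. After a change of variables, one observation on level sets yields both the correctness and the running time of a greedy descent. For a tree with $n$ vertices the algorithm needs $O(n^3)$ arithmetic operations. For integral input its output is half-integral.

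## 1 Introduction

An instance $(S,T,r,p,l)$ of the *Rectilinear Steiner Tree Problem with Given Topology and Length Restrictions* specifies a tree $S=(V,E)$ with $n$ vertices, terminals $T\subseteq V$ and a root $r\in T$. Each terminal $t$ has a position $p(t)=(p_x(t),p_y(t))\in\mathbb R^2$ and a bound $l_t\in\mathbb R_{\ge0}\cup\{\infty\}$. The other vertices are *Steiner points*.

An *embedding* is a map $\pi:V\to\mathbb R^2$ that agrees with $p$ on $T$. Writing $E[r,t]$ for the edge set of the path from $r$ to $t$, we call $\pi$ *feasible* if
$$d_\pi(t):=\sum_{(v,w)\in E[r,t]}\|\pi(w)-\pi(v)\|_1\le l_t\qquad\text{for all }t\in T.$$
A feasible embedding is *optimal* if it minimizes
$$c(\pi):=\sum_{(v,w)\in E}\|\pi(w)-\pi(v)\|_1 .$$
We direct all edges away from $r$ and translate the instance so that $p(r)=(0,0)$. Degrees are arbitrary, and terminals need not be leaves. The instance is *integral* if all terminal coordinates and all finite bounds are integers.

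The problem comes from repeater trees in VLSI design, where total length models power consumption and path length models signal delay [1, 7]. With a free topology it is NP-hard even without bounds [3]. With a fixed topology and no bounds, dynamic programming solves it in linear time (see [6]).

Maßberg [7] introduced the problem and gave a combinatorial algorithm with running time $O(mn^3)$ for integral instances with $m$-bit coordinates. He derives half-integrality from a study of moving components, laminar families and a total unimodularity theorem of Edmonds. He then applies a dynamic program repeatedly to a sequence of rounded instances, whose optima have to be compared with each other. Held and Rockel [5] later obtained a strongly polynomial algorithm from a minimum cost flow formulation. That route rests on a minimum cost flow algorithm and the theory behind it.

In this paper we prove Maßberg's theorem, with the bound $O(n^3)$, without invoking any other result. We record at each vertex how far the path from the root has travelled in each of the four axis directions. Every constraint then bounds the difference of two such labels. The algorithm repeatedly raises a best set of labels as far as possible. Its analysis consists of two applications of Lemma 2, whose proof is one line, and a best set is found by a recursion with 16 states per vertex.

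Our contribution is this short route to the theorem, and its ingredients have precedents. Improving an embedding by simultaneous moves found by dynamic programming is the idea of [7]. Linear programs with difference constraints are duals of minimum cost flow problems, so our formulation may well be equivalent to that of [5], whose text was not available to us for comparison. We claim no priority for the formulation or for strong polynomiality, and no gain in speed over flow algorithms. The descent rule and its monotonicity go back to Hassin [4]; see Fujishige, Murota and Shioura [2]. Level set decompositions and rounding with a common threshold are standard in discrete convex analysis [8].

Section 2 introduces the labels and their movements. Section 3 gives an optimality criterion and also recovers the rounding theorem of [7]. The dynamic program follows in Section 4 and the algorithm in Section 5.

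## 2 Moving Labels

Let $U:=V\times\{1,2,3,4\}$. For $z\in\mathbb R^U$ we write $z_i(v)$ for the entry $z(v,i)$. One should think of $z_1(v)$, $z_2(v)$, $-z_3(v)$ and $-z_4(v)$ as the distances travelled east, west, south and north on the way from $r$ to $v$. Accordingly, we define a position, a path length and a total length by
$$
\begin{aligned}
\pi_z(v)&:=\bigl(z_1(v)-z_2(v),\ z_3(v)-z_4(v)\bigr),\\
D_z(v)&:=z_1(v)+z_2(v)-z_3(v)-z_4(v),\\
L(z)&:=\sum_{(v,w)\in E}\bigl(D_z(w)-D_z(v)\bigr).
\end{aligned}
$$
Note that $L$ is linear. We call $z$ a *labeling* if, for all $(v,w)\in E$ and all $t\in T$,
$$z_1(r)=z_2(r)=z_3(r)=z_4(r),\tag{1}$$
$$z_i(v)\le z_i(w)\ \ (i=1,2),\qquad z_i(v)\ge z_i(w)\ \ (i=3,4),\tag{2}$$
$$z_1(t)-z_2(t)=p_x(t),\qquad z_3(t)-z_4(t)=p_y(t),\tag{3}$$
$$z_2(t)-z_3(t)\le\tfrac12\bigl(l_t-p_x(t)-p_y(t)\bigr).\tag{4}$$
Condition (4) is omitted if $l_t=\infty$. Under (3) we have
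$$D_z(t)=p_x(t)+p_y(t)+2\bigl(z_2(t)-z_3(t)\bigr),$$
so (4) just says that $D_z(t)\le l_t$.

**Lemma 1.**

(a) *If $z$ is a labeling, then $\pi_z$ is a feasible embedding and $c(\pi_z)\le L(z)$.*

(b) *If $\pi$ is a feasible embedding, then there is a labeling $z$ with $\pi_z=\pi$ and $L(z)=c(\pi)$.*

*Proof.* (a) By (3), $\pi_z$ is an embedding. By (2), every edge $(v,w)$ satisfies
$$\|\pi_z(w)-\pi_z(v)\|_1\le\sum_{i=1}^4|z_i(w)-z_i(v)|=D_z(w)-D_z(v).$$
Summing over $E$ gives $c(\pi_z)\le L(z)$. Since $D_z(r)=0$ by (1), summing over $E[r,t]$ gives $d_{\pi_z}(t)\le D_z(t)\le l_t$.

(b) Write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. Give $r$ the labels $(0,0,0,0)$. For an edge $(v,w)$ with $\pi(w)-\pi(v)=(\xi,\eta)$, obtain the labels of $w$ from those of $v$ by adding
$$(\xi^+,\ \xi^-,\ -\eta^-,\ -\eta^+).$$
Then (1) and (2) hold. Along this edge $\pi_z$ changes by $(\xi,\eta)$ and $D_z$ by $|\xi|+|\eta|$. Hence $\pi_z=\pi$, $L(z)=c(\pi)$ and $D_z(t)=d_\pi(t)\le l_t$ for $t\in T$. In particular, (3) and (4) hold. ∎

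We read each equation as two inequalities. Then (1)–(4) is a system of $O(n)$ *constraints*, all of the form
$$z(a)-z(b)\le\beta\qquad(a,b\in U).\tag{5}$$
For an integral instance, every $\beta$ is half-integral.

Let $z$ be a labeling, and let $\chi_X$ be the characteristic vector of a set $X\subseteq U$. We call $X$ *movable at $z$* if $z+\lambda\chi_X$ is a labeling for some $\lambda>0$. A constraint (5) *blocks* $X$ if it holds with equality at $z$ and has $a\in X$, $b\notin X$. Thus $X$ is movable if and only if no constraint blocks it.

The analysis of our algorithm rests on the next observation.

**Lemma 2.** *If $z$ and $z'$ are labelings, then every level set*
$$X=\{a\in U:\ z'(a)-z(a)\ge\theta\},\qquad\theta\in\mathbb R,$$
*of $z'-z$ is movable at $z$.*

*Proof.* A constraint (5) with $a\in X$ and $b\notin X$ satisfies $z(a)-z(b)<z'(a)-z'(b)\le\beta$. ∎

## 3 Optimality and half-integrality

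The first application of Lemma 2 tells us when to stop.

**Lemma 3.** *If $z$ is a labeling and $L(\chi_X)\ge0$ for all sets $X$ movable at $z$, then $\pi_z$ is an optimal embedding.*

*Proof.* Let $\pi'$ be any feasible embedding and $z'$ its labeling from Lemma 1(b). Let $\theta_0<\dots<\theta_k$ be the distinct entries of $z'-z$, and let $X_j$ be the level set for $\theta_j$. Then
$$z'-z=\theta_0\chi_U+\sum_{j=1}^k(\theta_j-\theta_{j-1})\chi_{X_j}.$$
We have $L(\chi_U)=0$, and each $X_j$ is movable by Lemma 2. Therefore $c(\pi')=L(z')\ge L(z)\ge c(\pi_z)$. ∎

The labels also give the rounding theorem of [7] directly. It is not needed for the algorithm.

**Theorem 1.** *For every feasible embedding $\pi$ of an integral instance there is a feasible half-integral embedding $\sigma$ with $c(\sigma)\le c(\pi)$ and $\|\sigma(v)-\pi(v)\|_\infty<\frac12$ for all $v\in V$.*

*Proof.* Take $z$ from Lemma 1(b), and for $\theta\in[0,1)$ put $z^\theta(a):=\frac12\lfloor2z(a)+\theta\rfloor$. As $2\beta$ is an integer in each constraint (5), $z^\theta$ is a labeling.

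Since $\int_0^1\lfloor s+\theta\rfloor\,d\theta=s$ for all real $s$, the average of $L(z^\theta)$ is $L(z)=c(\pi)$. Choose $\theta$ with $L(z^\theta)\le c(\pi)$. By Lemma 1(a), the half-integral embedding $\sigma:=\pi_{z^\theta}$ is feasible and $c(\sigma)\le c(\pi)$. Each coordinate of $\sigma(v)-\pi(v)$ is a difference of two entries of $z^\theta-z$, and all these entries lie in $\bigl(\frac{\theta-1}2,\frac\theta2\bigr]$. This gives the distance bound. ∎

## 4 Dynamic programming

We look for a movable set along which $L$ decreases fastest, preferring small sets in case of a tie. So we define the *key* of $X\subseteq U$ as
$$\kappa(X):=\bigl(L(\chi_X),\,|X|\bigr)\in\mathbb Z^2$$
and compare keys lexicographically. This order is compatible with addition, and $\kappa(X)=\sum_{a\in X}\kappa(\{a\})$. Explicitly, the key of $\{(v,i)\}$ is $\bigl(\pm(\operatorname{indeg}v-\operatorname{outdeg}v),1\bigr)$, with the plus sign for $i=1,2$ and the minus sign for $i=3,4$.

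**Lemma 4.** *Given a labeling, a movable set of minimum key can be found with $O(n)$ operations.*

*Proof.* Let $U_v:=\{v\}\times\{1,2,3,4\}$. A constraint in (1), (3) or (4) belongs to a vertex $v$ and involves only $U_v$. A constraint in (2) belongs to an edge $(v,w)$ and involves only $U_v\cup U_w$.

Let $S_v$ be the subtree rooted at $v$. For $A\subseteq U_v$, let $\gamma(v,A)$ be the minimum key of a set $X\subseteq\bigcup_{u\in V(S_v)}U_u$ with $X\cap U_v=A$ that is not blocked by any constraint of a vertex or edge of $S_v$. Here $\min\emptyset=\infty$.

If a constraint of $v$ blocks $A$, then $\gamma(v,A)=\infty$. Otherwise, the choices in the subtrees of the children of $v$ are independent, and so
$$\gamma(v,A)=\kappa(A)+\sum_{w:\,(v,w)\in E}\min\bigl\{\gamma(w,B):\ B\subseteq U_w,\ \text{no constraint of }(v,w)\text{ blocks }A\cup B\bigr\}.$$
There are 16 sets $A$ for each $v$. Evaluating the recursion from the leaves upwards therefore takes a constant number of operations per vertex and edge. The minimum key is $\min_A\gamma(r,A)$, and tracing back the minimizers yields a set attaining it. ∎

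## 5 A strongly polynomial time algorithm

It remains to find a starting point and to count the moves. Let $\pi_0$ be the embedding that, from the root downwards, puts each Steiner point at the position of its parent.

**Lemma 5.** *If the instance has a feasible embedding, then $\pi_0$ is feasible.*

*Proof.* Let $r=t_0,\dots,t_k=t$ be the terminals on the path from $r$ to $t\in T$, in this order. By the triangle inequality, every embedding $\pi$ has $d_\pi(t)\ge\sum_{j=1}^k\|p(t_j)-p(t_{j-1})\|_1=d_{\pi_0}(t)$. ∎

The algorithm is as follows.

1. If $\pi_0$ is not feasible, report that the instance is infeasible and stop. Otherwise let $z$ be the labeling constructed from $\pi_0$ in Lemma 1(b).
2. Compute a set $X$ of minimum key among those movable at $z$. If $X=\emptyset$, return $\pi_z$.
3. Let $\lambda$ be the minimum of $\beta-z(a)+z(b)$ over all constraints (5) with $a\in X$, $b\notin X$. Replace $z$ by $z+\lambda\chi_X$ and go to Step 2.

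**Theorem 2.** *This combinatorial algorithm computes an optimal embedding, or detects infeasibility, with $O(n^3)$ additions, subtractions, comparisons and divisions by two. For rational input it runs in strongly polynomial time. For an integral instance the embedding it returns is half-integral.*

*Proof.* *Correctness.* Step 1 is justified by Lemma 5. The empty set is always movable and has key $(0,0)$. If Step 2 selects it, then $\pi_z$ is optimal by Lemma 3. If Step 2 selects $X\ne\emptyset$, then $\kappa(X)\le(0,0)$ forces $L(\chi_X)\le-1$. As $L$ is nonnegative on labelings, some constraint limits the move. Hence $0<\lambda<\infty$, and $z+\lambda\chi_X$ is a labeling at which $X$ is blocked.

*Number of moves.* Suppose that $X$ is moved from $z$ by $\lambda$ and that $Y$ is selected next. Then $Y\ne X$, and
$$z':=z+\lambda\chi_X+\mu\chi_Y$$
is a labeling for some $\mu>0$. The sets $X\cap Y$ and $X\cup Y$ are the level sets of $z'-z$ for $\lambda+\mu$ and $\min\{\lambda,\mu\}$. By Lemma 2 both are movable at $z$, so both have key at least $\kappa(X)$. Their sizes differ, so at least one of these two inequalities is strict. Thus
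$$\kappa(X)+\kappa(Y)=\kappa(X\cap Y)+\kappa(X\cup Y)>2\kappa(X),$$
that is, $\kappa(Y)>\kappa(X)$.

Each edge contributes at least $-4$ to $L(\chi_X)$. The keys of the moved sets therefore lie in $\{-4n,\dots,-1\}\times\{1,\dots,4n\}$. Since they increase strictly, there are at most $16n^2$ moves. Each step of the algorithm takes $O(n)$ operations, Step 2 by Lemma 4.

*Size of the numbers.* Let the input be rational with common denominator $q$. All bounds $\beta$ and all initial labels are multiples of $\frac1{2q}$. By induction, so are all step lengths and all later labels. For $q=1$ this proves half-integrality.

Initially $L(z)=c(\pi_0)$, and every label has absolute value at most $c(\pi_0)$. A move by $\lambda$ decreases $L(z)$ by at least $\lambda$, so the step lengths sum to at most $c(\pi_0)$. Hence no label ever exceeds $2c(\pi_0)$ in absolute value, and all numbers have polynomial encoding length. ∎

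We close with an example. Take a path $r,s_1,s_2,s_3,t$ with Steiner points $s_1,s_2,s_3$, and let $p(t)=(1,0)$ and $l_t=2$. Attach to each $s_j$ a terminal at $(2,0)$ without a length restriction. The initial embedding has length $7$. The first move raises the three labels $z_1(s_j)$ by $1$ and reduces the length to $4$. The second raises them together with $z_1(t)$ and $z_2(t)$, and is stopped by (4) at $\lambda=\frac12$. The algorithm then returns the optimal embedding with all Steiner points at $(1.5,0)$, of length $3.5$.
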